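# Exact Convergence Rates of a Myopic Bayesian Algorithm with Brownian Prior on Hölder Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm that seeks the maximum $f^*$ of a function $f$ on the unit interval, with $f(0)=0$, by minimizing at each step the expected posterior variance of the maximum under the Brownian motion prior. The algorithm is known to be consistent. We determine how fast the posterior approaches $f^*$ in root mean square. If $f$ is Hölder continuous with exponent $\alpha>1/2$, the number of observations needed for accuracy $\epsilon$ has exact order $\log(1/\epsilon)\int_0^1(f^*-f(t)+\epsilon)^{-2}dt$, and no choice of sites, even one made with knowledge of $f$, saves more than a constant factor. The worst case error over a Hölder ball after $n$ observations has order $\sqrt{\log n/n}$ for $\alpha\ge1/2$, and order $(\log n)^{-\alpha/(1-2\alpha)}$ for $\alpha<1/2$.

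**Key words.** Bayesian optimization, Brownian motion, rate of convergence, instance optimality.

An optimizer who models an unknown function as a Brownian path has a simple rule available: observe next wherever the posterior variance of the maximum is expected to fall most. Calvin (1993, Theorem 5) proved that this myopic rule is consistent. For every continuous $f$ with $f(0)=0$, the posterior distribution of the maximum converges weakly to the point mass at $f^*$. His proof applies to any dense sequence of sites. It therefore gives no rate, and does not show whether the rule does better than a grid. He also computed a rate for the zero function under the Brownian bridge prior, and showed by a discrete example that looking further ahead can help.

In this paper we bound the root mean square distance of the posterior from $f^*$ for every such $f$, and find its exact order when $f$ is Hölder continuous with exponent greater than $1/2$. For these functions the myopic rule is instance optimal: whatever accuracy is attained by the best $n$ sites for that particular function, the rule attains within $Cn$ observations, where $C$ depends only on the Hölder exponent and constant. The rule is told neither. Below exponent $1/2$ this fails, and the worst case convergence is only logarithmic.

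Bect, Bachoc, and Ginsbourger (2019) prove almost sure consistency under Gaussian priors for a broad class of myopic rules, and leave rates open. The quantitative results known to us concern other rules. Locatelli (1997) bounds the number of steps of an algorithm based on the Wiener process. Bull (2011) treats expected improvement on the reproducing kernel Hilbert space of the prior, and Takeno (2026) bounds the Bayesian regret of a regularized one-step rule with noisy data. Calvin, Hefter, and Herzwurm (2017) and Grill, Valko, and Munos (2018) construct fast algorithms for random Brownian paths. The closest analogue of our main result is in Lipschitz optimization. Hansen, Jaumard, and Lu (1991) showed that Piyavskii's algorithm, given a Lipschitz constant, is within a constant factor of the best choice of sites, and bounded its cost by an integral of $(f^*-f+\epsilon)^{-1}$. Bachoc, Cesari, and Gerchinovitz (2021) extend the integral bound to higher dimensions.

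Section 1 fixes notation, and Section 2 examines a single myopic step. Section 3 contains the main theorem and the matching lower bound. Section 4 treats arbitrary continuous functions and the worst case over Hölder balls.

## 1. Notation

Fix a continuous $f$ on $[0,1]$ with $f(0)=0$ and maximum $f^*$. Let $W$ be standard Brownian motion on $[0,1]$, and let $X=\max W$. A *design* is a finite set $S\subset(0,1]$, and its *sites* are the points of $S\cup\{0\}$. Probabilities and expectations refer to the posterior law of $W$ given that $W=f$ at the sites. We measure the accuracy of a design by

$$\rho(S)=\big(E(X-f^*)^2\big)^{1/2}.$$

This is the quadratic Wasserstein distance from the posterior law of $X$ to the point mass at $f^*$, and its square dominates the posterior variance. Let $M$ be the largest value of $f$ at a site, and let $\mu(t)$ and $\sigma^2(t)$ be the posterior mean and variance of $W(t)$. The variance $\sigma^2(t)$ is at most the distance from $t$ to the nearest site.

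The sites cut $[0,1]$ into *cells*, on which the pieces of $W$ are independent. Between consecutive sites $W$ is a Brownian bridge. If $1$ is not a site, the last cell carries a Brownian motion and is called *free*. For a cell $J$, let $a_J\ge b_J$ be the observed values at its endpoints, with $a_J=b_J$ for the free cell. Put $X_J=\max_JW$ and $s_J=\max_J\sigma$. Thus $s_J^2=|J|/4$ for a bridge and $s_J^2=|J|$ for the free cell. For $y\ge a_J$ set

$$u_J(y)=\frac{y-a_J}{s_J},\qquad z_J(y)=\frac{\sqrt{(y-a_J)(y-b_J)}}{s_J},\qquad q_J(y)=e^{-z_J(y)^2/2}.$$

For a bridge, $P(X_J>y)=q_J(y)$ (see Shepp, 1979). For the free cell, the reflection principle gives $P(X_J>y)\le q_J(y)$. The arithmetic-geometric mean inequality shows that

$$z_J(y)=\inf\Big\{\frac{y-\mu(t)}{\sigma(t)}:\ t\in J,\ \sigma(t)>0\Big\}.\tag{1}$$

For the free cell the infimum is attained at $t=1$. For a bridge and $y>a_J$, it is attained at a point where $\sigma^2=4s_J^2(y-a_J)(y-b_J)/(2y-a_J-b_J)^2$. We also have

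$$z_J(y+x)\ge z_J(y)+x/s_J\qquad(x\ge0),\tag{2}$$

and hence

$$\int_0^\infty q_J(y+x)\,dx\le2s_Jq_J(y),\qquad\int_0^\infty2x\,q_J(y+x)\,dx\le\frac{8s_J^2q_J(y)}{(1+z_J(y))^2}.\tag{3}$$

For $y\ge M$ and a cell $I$, define

$$Q(y)=\sum_Jq_J(y),\qquad F(y)=P(X\le y),\qquad F_I(y)=\prod_{J\ne I}P(X_J\le y),$$

and put $F_I(y)=0$ for $y<M$. Since $I$ and the free cell contribute at most $2$ to $Q$,

$$1-Q(y)\le F(y)\le F_I(y)\le e^{2-Q(y)}\qquad(y\ge M).\tag{4}$$

Let $m>M$ be the median of $X$. Then $F(m)=1/2$ and $Q(m)\ge1/2$.

For a standard normal variable $\xi$, write $\psi(z)=E(\xi-z)_+^2$. This function is decreasing, and integration over $z\le\xi\le z+1/(1+z)$ gives

$$\psi(z)\ge c(1+z)^{-3}e^{-z^2/2}\qquad(z\ge0).\tag{5}$$

For $0<\alpha\le1$ and $K>0$, let $H(\alpha,K)$ be the set of $f$ with $f(0)=0$ and $|f(t)-f(t')|\le K|t-t'|^\alpha$. If $\alpha\ge1/2$, then $H(\alpha,K)\subset H(1/2,K)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $K$, and on $\alpha$ where it appears. We write $\asymp$ for equality up to constant factors.

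## 2. Myopic Algorithms

The expected reduction in the variance of $X$ from an observation at $t$ is the *gain*

$$g(t)=\operatorname{Var}\big(E(X\mid W(t))\big).$$

Let $G=\sup_tg(t)$. Calvin's algorithm observes at a maximizer of $g$. We call a deterministic algorithm *myopic* if it always chooses a point with $g(t)\ge G/2$. Our results thus cover every way of breaking ties, as well as approximate maximization.

At *stage* $k=0,1,\dots$ the design is $S_k=\{t_1,\dots,t_k\}$, and a subscript $k$ marks quantities at that stage. The point $t_{k+1}$ lies in a cell $I_k$, which is then replaced by its *children*. There are two children, or one if $t_{k+1}=1$. We write

$$s_k=s_{I_k},\qquad\rho_k=\rho(S_k),\qquad\Delta_k=\rho_k+(f^*-M_k).$$

A bound on $\Delta_k$ controls both the posterior and the best value observed.

The first lemma requires no smoothness of $f$. Part (a) refines the inequality $E(X\mid W(t))\ge W(t)$ used by Calvin (1993). It implies that $G>0$, so no site is ever repeated.

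**LEMMA 1.** *Let $t$ be a point of the cell $I$ that is not a site, and let $y\ge M$. Then*

(a) $g(t)\ge\frac18F(y)^2\sigma^2(t)\,\psi\big((y-\mu(t))/\sigma(t)\big)$;

(b) $g(t)\le\sigma^2(t)\,E\big[\big(E(F_I(X_I)\mid W(t))\big)^2\big]\le\sigma^2(t)\,q_I(M)$;

(c) $g(t)\le4s_I\int_M^\infty F_I(x)q_I(x)\,dx$.

*Proof.* We have $X=\max(Z,X_I)$, where $Z$ has distribution function $F_I$ and is independent of the path on $I$. Put $\Lambda(x)=\int_{-\infty}^xF_I$. Then $E\max(Z,x)=EZ+\Lambda(x)$, so

$$g(t)=\operatorname{Var}\varphi(W(t)),\qquad\text{where }\varphi(x)=E(\Lambda(X_I)\mid W(t)=x).$$

The maximum of a bridge of length $T$ between the values $v$ and $x$ can be represented as $\frac12\big(v+x+\sqrt{(x-v)^2+2T\mathcal E}\big)$, with $\mathcal E$ standard exponential. The maximum of a free piece started at $x$ can be represented as $x+\sqrt T|\xi|$. Using these representations on the two sides of $t$, we realize $X_I$ given $W(t)=x$ as a random function of $x$. This function is at least $x$, its slope lies in $[0,1]$, and its slope is at least $1/2$ for $x\ge M$. Hence, for almost every $x$,

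$$\tfrac12F_I(x)\le\varphi'(x)\le E(F_I(X_I)\mid W(t)=x).$$

Let $W'$ be an independent copy of $W(t)$. Restricting to the event $W'\le\mu(t)$, and using $\mu(t)\le y$, we get

$$g(t)=E\big(\varphi(W(t))-\varphi(W')\big)_+^2\ge\tfrac12E\big(\tfrac12F(y)(W(t)-y)_+\big)^2,$$

which is (a).

Part (b) follows from the Gaussian Poincaré inequality $\operatorname{Var}\varphi(W(t))\le\sigma^2(t)E\varphi'(W(t))^2$ (Chernoff, 1981), Jensen's inequality, and $F_I(X_I)\le1_{\{X_I\ge M\}}$.

For (c), note that $g(t)\le E\Lambda(X_I)^2$ and $\Lambda(X_I)^2\le2\int F_I(x)(X_I-x)_+dx$. By (3), $E(X_I-x)_+\le2s_Iq_I(x)$ for $x\ge M$. ■

For the rest of this section, $f\in H(1/2,K)$. The oscillation of $f$ on a cell $J$ is then at most $2Ks_J$. If $t_J$ is the point of $J$ where $\sigma=s_J$, it follows that

$$u_J(y)\le z_J(y)\le\frac{y-\mu(t_J)}{s_J}\le u_J(y)+K.\tag{6}$$

**LEMMA 2.** *For $f\in H(1/2,K)$, every cell $J$ and every $y\ge M$,*

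$$s_J^2\,q_J(y)F(y)^2\le CG\,(1+z_J(y))^3.$$

*Proof.* Write $z=z_J(y)$. If $z<1$, apply Lemma 1(a) at $t_J$ and use (6). If $z\ge1$, apply it at the minimizer in (1) and use (5). At that point $\sigma^2\ge s_J^2/(1+K^2)$, because

$$(2y-a_J-b_J)^2=4s_J^2z^2+(a_J-b_J)^2\le4s_J^2(z^2+K^2).\quad■$$

The next lemma says that a myopic step never falls very near an old site, relative to the size of its cell. It also says that a small cell is never refined while a much larger one reaches close to the current record.

**LEMMA 3.** *Let $f\in H(1/2,K)$, and suppose that a myopic algorithm chooses $t$ in the cell $I$.*

(a) *The distance from $t$ to every site is at least $c|I|$. Consequently there is $\lambda=\lambda(K)<1$ such that $s_{I'}\le\lambda s_I$ for each child $I'$ of $I$.*

(b) *For each $D>0$ there is $C_D$, depending only on $D$ and $K$, such that every cell $J$ with $u_J(M)\le D$ has $s_J\le C_Ds_I$.*

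(c) $f^*-M\le Cs_I$.

*Proof.* Let $J$ be a cell with $s_J\ge s_I$. For $y\ge M$ we have $P(X_I>y+2s_J)\le e^{-2}$, so $F_I(y)\le2F(y+2s_J)$. Lemma 2 and (6) now give

$$F_I(y)\le\frac{C\sqrt G}{s_J}\exp\Big(\frac{0.3\,(y-a_J)^2}{s_J^2}\Big).\tag{7}$$

This also holds for $y<M$, where the left side vanishes.

(a) Let $v=W(t)-\mu(t)$. On $I$ we can write $W=\mu+\kappa v+W^\circ$, where $\kappa$ is a deterministic function with values in $[0,1]$. Here $W^\circ$ is independent of $v$ and is the centered posterior process with $t$ added as a site. Its maximum $Y$ over $I$ satisfies $P(Y>x)\le2e^{-x^2/(2s_I^2)}$. Moreover

$$(X_I-a_I)^2\le(|v|+Y)^2\le3v^2+1.5Y^2.$$

Since $E\exp(0.45Y^2/s_I^2)\le C$, inequality (7) with $J=I$ yields

$$E(F_I(X_I)\mid v)\le C\sqrt G\,s_I^{-1}\exp(0.9v^2/s_I^2).$$

If $\sigma^2(t)\le s_I^2/4$, then $E\exp(1.8v^2/s_I^2)\le\sqrt{10}$, and Lemma 1(b) gives $G/2\le CG\sigma^2(t)/s_I^2$. So in every case $\sigma^2(t)\ge cs_I^2$, which proves the first assertion.

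A child of the same type as $I$ (bridge or free) therefore has length at most $(1-c)|I|$. The bridge child of a free cell has $s_{I'}\le s_I/2$.

(b) We may assume that $s_J\ge2s_I$. If $X_I\ge M$, then $0\le X_I-a_J\le X_I-a_I+Ds_J$. So by (7),

$$F_I(X_I)^2\le CGs_J^{-2}e^{1.2D^2}\exp\big(0.3(X_I-a_I)^2/s_I^2\big).$$

The last factor has bounded expectation. By Lemma 1(b) and Jensen's inequality, $G/2\le Ce^{1.2D^2}Gs_I^2/s_J^2$.

(c) A cell $J$ containing a maximizer of $f$ has $a_J\le M\le f^*\le a_J+2Ks_J$. Apply (b) with $D=2K$. ■

**LEMMA 4.** *There is $B=B(K)$ with the following property. Let $J$ be a cell in a myopic run on $f\in H(1/2,K)$, and suppose that $u_J(y)\ge B$. Then the sum of $q_{J'}(y)$ over $J$ and all its descendants is at most $2q_J(y)$. The sum over the cells that make up $J$ at any later stage is at most $q_J(y)$.*

*Proof.* A child $J'$ has $a_{J'}\le a_J+2Ks_J$. If $B$ is large enough, Lemma 3(a) gives

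$$u_{J'}(y)\ge(u_J(y)-2K)/\lambda\ge u_J(y)+K+2.$$

Thus $J'$ inherits the hypothesis. By (6), $z_{J'}(y)\ge z_J(y)+2$, so $q_{J'}(y)\le q_J(y)/4$. Since a cell has at most two children, both claims follow by induction. ■

## 3. Rate of Convergence of Myopic Algorithms

Along a fixed function the gains need not decrease, and the supermartingale property of the posterior variance does not control them. We replace it with a bound on the total gain of the steps taken in small cells. The idea is that a level $y$ contributes to the gain only while $Q(y)$ is moderate, and once $Q(y)$ is moderate, little remains to be done at that level.

**LEMMA 5.** *Let $f\in H(1/2,K)$, $n\ge2$, $s>0$, and $y_0=f^*+4s\sqrt{\log n}$. For any myopic algorithm,*

$$\sum_{k<n,\ s_k\le s}(1+Q_k(y_0))\,G_k\le Cs^2\sqrt{\log n}.$$

*Proof.* Fix $r\in\{s,s/2,s/4,\dots\}$ and let $\mathcal K=\{k<n:\ r/2<s_k\le r\}$. For a level $y$, put $\mathcal K(y)=\{k\in\mathcal K:\ M_k\le y\}$ and

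$$R_k=\sum_{j\in\mathcal K(y),\ j\ge k}q_{I_j}(y).$$

We claim that $R_k\le CQ_k(y)$ for $k\in\mathcal K(y)$. Each $I_j$ in the sum is a cell $J$ of stage $k$ or a descendant of one, and we group the terms by $J$. If $u_J(y)\ge B$, the group contributes at most $2q_J(y)$ by Lemma 4.

If $u_J(y)<B$, then $u_J(M_k)<B$, and Lemma 3(b) gives $s_J\le Cr$. Since every $I_j$ in the sum has $s_j>r/2$, Lemma 3(a) shows that the group has at most $C$ terms. Each is at most $1$, while $q_J(y)\ge e^{-(B+K)^2/2}$ by (6). This proves the claim.

By (4) and the claim, $(1+Q_k(y))F_{I_k}(y)\le Ce^{-Q_k(y)/2}\le Ce^{-cR_k}$, where $F_{I_k}$ is computed at stage $k$. The numbers $q_{I_k}(y)$ are the successive decrements of $R_k$. Therefore

$$\sum_{k\in\mathcal K(y)}(1+Q_k(y))F_{I_k}(y)\,q_{I_k}(y)\le C\int_0^\infty e^{-cx}dx\le C.\tag{8}$$

For $k\in\mathcal K$, Lemma 1(c) gives $G_k\le8r\int_{M_k}^\infty F_{I_k}(y)q_{I_k}(y)\,dy$. Multiply by $1+Q_k(y_0)$, sum over $\mathcal K$, and split the integral at $y_0$.

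For $M_k\le y\le y_0$ we have $Q_k(y_0)\le Q_k(y)$. By Lemma 3(c), $\mathcal K(y)$ is empty when $y<f^*-Cr$. So (8) bounds the part below $y_0$ by

$$Cr(y_0-f^*+Cr)\le Crs\sqrt{\log n}.$$

For the part above $y_0$, note that $q_{I_k}(y_0)\le n^{-8}$ and $1+Q_k(y_0)\le n+1$. By (3), this part is at most $Cr^2$. Summing over $r$ completes the proof. ■

For $0<\epsilon\le1/2$, define

$$N_f(\epsilon)=\log(1/\epsilon)\int_0^1\frac{dt}{(f^*-f(t)+\epsilon)^2}.$$

The following is our main result.

**THEOREM 6.** *For each $K>0$ there is a constant $C$ such that, for every $f\in H(1/2,K)$, every myopic algorithm for the Brownian motion prior, and every $0<\epsilon\le1/2$,*

$$\rho_j+(f^*-M_j)\le\epsilon\qquad\text{for all }j\ge CN_f(\epsilon).$$

*Proof.* For fixed $A\ge1$, the ratio $N_f(\epsilon/A)/N_f(\epsilon)$ is bounded in terms of $A$ alone. It therefore suffices to prove $\Delta_j\le C\epsilon$ for $j\ge CN_f(\epsilon)$, when $\epsilon$ is below a threshold depending on $K$. Put $L=\log(1/\epsilon)$ and $s=\epsilon/\sqrt L$. We first find a stage with small gain, then show that the posterior is accurate at that stage, and finally show that it stays accurate.

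*A stage with small gain.* Call stage $k$ *large* if $s_k>s$ and $G_k>\epsilon^9$. At a large stage, Lemma 1(b) gives $q_{I_k}(M_k)\ge\epsilon^9/2$, so $M_k-a_{I_k}\le s_k\sqrt{20L}$. Together with Lemma 3(c), the bound on the oscillation of $f$, and $\epsilon<s_k\sqrt L$, this gives

$$f^*-f(t)+\epsilon\le Cs_k\sqrt L\qquad(t\in I_k).$$

For almost every $t$, the cells $I_k$ containing $t$ are nested, and their values $s_k$ decrease geometrically by Lemma 3(a). Since $|I_k|\ge s_k^2$, the number of large stages is at most

$$\int_0^1\sum_{k\text{ large},\ t\in I_k}s_k^{-2}\,dt\le C_1N_f(\epsilon).$$

Let $n=\lceil2C_1N_f(\epsilon)\rceil+2$. Since $L/(K+1)^2\le N_f(\epsilon)\le L/\epsilon^2$, we have $n\le CN_f(\epsilon)$ and, for small $\epsilon$, $n\le\epsilon^{-3}$. Define $y_0$ as in Lemma 5, so that $y_0\le f^*+7\epsilon$. Then some stage $k<n$ satisfies

$$(1+Q_k(y_0))\,G_k\le\frac{C\epsilon^2}{n\sqrt L}.\tag{9}$$

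Indeed, any $k<n$ with $G_k\le\epsilon^9$ will do, because $Q_k\le n$. If there is no such $k$, at least $n/2$ of the stages $k<n$ have $s_k\le s$, and Lemma 5 gives (9) for one of them.

*Accuracy at that stage.* We work at the stage $k$ of (9), which has at most $n$ cells. Write $z_J=z_J(m)$ and $q_J=q_J(m)$. By Lemma 2,

$$s_J^2q_J\le CG(1+z_J)^3.\tag{10}$$

Let $\mathcal J$ be the set of cells with $z_J\le3\sqrt L$. Every other cell has $q_J\le\epsilon^{9/2}$. Since $Q(m)\ge1/2$, we get $\sum_{\mathcal J}q_J\ge1/4$ for small $\epsilon$.

Suppose that $x=m-y_0>0$, and for a cell $J$ put $w=z_Jx/s_J$. By (2), $z_J-z_J(y_0)\ge x/s_J$. It follows that $z_J^2-z_J(y_0)^2\ge w$ and that $(1+z_J)x/s_J\le\sqrt w+w$. Hence

$$q_J\le q_J(y_0)e^{-w/2}\le\frac{Cq_J(y_0)\,s_J^2}{(1+z_J)^2x^2}.$$

Multiplying by (10) eliminates $s_J$ and gives $q_J^2\le Cq_J(y_0)G(1+z_J)/x^2$. By the Cauchy–Schwarz inequality and (9),

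$$\frac1{16}\le n\sum_{J\in\mathcal J}q_J^2\le\frac{CnQ(y_0)G\sqrt L}{x^2}\le\frac{C\epsilon^2}{x^2}.$$

So, whether or not $m>y_0$,

$$m\le f^*+C\epsilon.\tag{11}$$

For the tail above the median, (3), (10) and (9) give

$$\int_0^\infty2x\,Q_k(m+x)\,dx\le CnG\sqrt L+8\epsilon^{9/2}\sum_Js_J^2\le C\epsilon^2.\tag{12}$$

Next, $G\le C\epsilon^2$ by (9). Thus (6) and (10) show that, for each fixed $D$,

$$u_J(m)\le D\quad\text{implies}\quad s_J\le C_D\,\epsilon,\tag{13}$$

with $C_D$ depending only on $D$ and $K$. Let $J$ contain a maximizer of $f$. If $s_J\ge\epsilon$, then $u_J(m)\le C$ by (11), and (13) applies. So $s_J\le C\epsilon$ in either case, and

$$f^*-M_k\le2Ks_J\le C\epsilon.\tag{14}$$

*Later stages.* By (13) with $D=B$, there is a level $y_1=m+C\epsilon$ such that $u_J(y_1)\ge B$ for every cell $J$ of stage $k$. Lemma 4 gives $Q_j(y)\le Q_k(y)$ for all $j\ge k$ and $y\ge y_1$. By (4) and (12), at every stage $j\ge k$,

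$$E(X-y_1)_+^2\le\int_0^\infty2x\,Q_k(y_1+x)\,dx\le C\epsilon^2.$$

Finally, $y_1\le f^*+C\epsilon$ by (11), and $X\ge M_j\ge f^*-C\epsilon$ by (14). Hence $\Delta_j\le C\epsilon$ for all $j\ge n$. ■

The matching lower bound holds for all designs, including designs that depend on $f$.

**THEOREM 7.** *Let $1/2<\alpha\le1$ and $K>0$. There are $c>0$ and $\epsilon_0\in(0,1/2]$ such that, for $f\in H(\alpha,K)$ and $0<\epsilon\le\epsilon_0$, every design with $\rho(S)\le\epsilon$ has $|S|\ge cN_f(\epsilon)$.*

*Proof.* Let $y=f^*+2\epsilon$. By Chebyshev's inequality $F(y)\ge3/4$, so $Q(y)\le3$ by (4). Put

$$w_J=\int_J\frac{dt}{(y-f(t))^2},\qquad U=\sum_Jw_J.$$

Then $4U\log(1/\epsilon)\ge N_f(\epsilon)$. Integrating over the points within $\epsilon^{1/\alpha}$ of a maximizer shows that $U\ge c\epsilon^{1/\alpha-2}$. Thus for small $\epsilon$, $U$ is large and $\log U\ge c\log(1/\epsilon)$.

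We have $w_J\le4s_J^2/(y-\max_Jf)^2$, so (6) gives

$$z_J(y)\le\frac{y-\mu(t_J)}{s_J}\le\frac2{\sqrt{w_J}}+3K.\tag{15}$$

If $w_J\ge1$, then $\epsilon^2\ge E(W(t_J)-y)_+^2\ge s_J^2\psi(2+3K)$, and so $w_J\le s_J^2/\epsilon^2\le C$. Hence $w_J\le C$ for all cells.

If $w_J\ge8/\log U$, then (15) gives $q_J(y)\ge e^{-9K^2}U^{-1/2}$. Since $Q(y)\le3$, there are at most $C\sqrt U$ such cells. Therefore

$$U\le C\sqrt U+\frac{8(|S|+1)}{\log U}.$$

For small $\epsilon$ this implies $|S|\ge cU\log U\ge cN_f(\epsilon)$. ■

**COROLLARY 8.** *Let $1/2<\alpha\le1$ and $K>0$. There is a constant $C$ such that, for every $f\in H(\alpha,K)$, every myopic algorithm for the Brownian motion prior, and every nonempty design $S$,*

$$\rho_j\le\rho(S)\qquad\text{for all }j\ge C|S|.$$

*Proof.* Let $\epsilon=\min(\rho(S),\epsilon_0)>0$. If $\rho(S)\le\epsilon_0$, then $N_f(\epsilon)\le C|S|$ by Theorem 7. Otherwise $N_f(\epsilon)\le\epsilon_0^{-2}\log(1/\epsilon_0)\le C|S|$. Now apply Theorem 6. ■

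**EXAMPLE 1.** In this example constants may depend on $f$. Let $f\in H(\alpha,K)$ with $\alpha>1/2$. Suppose that the set $\{t:\ f^*-f(t)\le x\}$ has measure of order $x^\gamma$ as $x\downarrow0$, where $0\le\gamma<2$. Then $N_f(\epsilon)\asymp\epsilon^{\gamma-2}\log(1/\epsilon)$, and Theorems 6 and 7 give

$$\rho_n\asymp\Big(\frac{\log n}{n}\Big)^{1/(2-\gamma)}.$$

The exponent is $1/2$ for a flat top, $2/3$ for a single quadratic peak, and $1$ for a single peak shaped like $-|t-t^*|$.

If instead $f\in H(1/2,K)$ has a cusp, with $f^*-f(t)\ge c|t-t^*|^{1/2}$, then $N_f(\epsilon)\le C\log^2(1/\epsilon)$. Theorem 6 then gives $\rho_n\le Ce^{-c\sqrt n}$. ■

## 4. Worst Case Bounds

Every continuous $f$ has a concave nondecreasing modulus of continuity $\omega$ with $\omega(0)=\omega(0+)=0$. Put

$$\Omega_n=\sup_{0\le h\le1}\Big\{\omega(h)-\tfrac1{16}\sqrt{h\log n}\Big\}.$$

Then $\Omega_n\downarrow0$, so the next theorem makes Calvin's consistency theorem quantitative under its original hypotheses. As in Bull (2011), the proof starts from a stage at which the chosen point had small posterior variance.

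**THEOREM 9.** *There is an absolute constant $n_0$ such that, for every continuous $f$ with $f(0)=0$ and every myopic algorithm for the Brownian motion prior,*

$$\rho_n+(f^*-M_n)\le8\Omega_n+9n^{-1/64}\qquad(n\ge n_0).$$

*Proof.* Two of the points $0,t_1,\dots,t_n$ lie within $1/n$ of each other. So some stage $k<n$ has $\sigma_k^2(t_{k+1})\le1/n$, and then $G_k\le2/n$ by Lemma 1(b). Put $\ell=\frac12\sqrt{\log n}$ and $y=\max(m_k,M_k+n^{-1/8})$. For large $n$,

$$\mu_k(t)+\ell\sigma_k(t)\le y\qquad(0\le t\le1).\tag{16}$$

This is immediate when $\sigma_k(t)\le n^{-1/4}$. Otherwise Lemma 1(a) and (5) give $\psi\big((y-\mu_k(t))/\sigma_k(t)\big)\le64n^{-1/2}<\psi(\ell)$.

By (1), every cell of stage $k$ has $z_J(y)\ge\ell$. If $y=m_k$, then

$$\frac12\le Q_k(y)\le e^{-\ell^2/4}\sum_J\frac4{z_J(y)^2}\le\frac{4n^{-1/16}}{(y-M_k)^2}.$$

So in either case $y\le M_k+3n^{-1/32}$.

At any stage we have $|f-\mu|\le2\omega(\sigma^2)$. This is clear on the free cell. At distance $d$ from one end of a bridge of length $T$, concavity gives

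$$|f-\mu|\le(1-d/T)\,\omega(d)+(d/T)\,\omega(T-d)\le\omega(2\sigma^2)\le2\omega(\sigma^2).$$

Let $y'=y+4\Omega_n$. Since $\sigma_n\le\sigma_k$, inequality (16) yields

$$\max\big(f,\ \mu_n+\tfrac\ell2\sigma_n\big)\le\mu_k+4\omega(\sigma_k^2)+\tfrac\ell2\sigma_k\le y'.$$

Thus $f^*\le y'$, and every cell of stage $n$ has $z_J(y')\ge\ell/2$. By (3), $E(X-y')_+^2\le8n^{-1/32}$ at stage $n$. The theorem now follows from

$$f^*-M_n\le y'-M_k,\qquad|X-f^*|\le y'-M_k+(X-y')_+.\quad■$$

For rough functions the slow rate in this bound is real. Once a region appears to lie below the record, the algorithm samples it so sparsely that a narrow peak can remain hidden there.

**THEOREM 10.** *Let $0<\alpha\le1$ and $K>0$. For any myopic algorithm for the Brownian motion prior, as $n\to\infty$,*

$$\sup_{f\in H(\alpha,K)}\rho_n\asymp\begin{cases}\sqrt{\log n/n},&\alpha\ge1/2,\\[2pt](\log n)^{-\alpha/(1-2\alpha)},&\alpha<1/2.\end{cases}$$

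*For $\alpha<1/2$, the supremum of $f^*-M_n$ has the same order.*

*Proof.* Let $\alpha\ge1/2$. The upper bound follows from Theorem 6 and $N_f(\epsilon)\le\epsilon^{-2}\log(1/\epsilon)$. The lower bound is Theorem 7 applied to the zero function, which lies in $H(1,K)$.

Now let $\alpha<1/2$. The upper bounds follow from Theorem 9 with $\omega(h)=Kh^\alpha$. For the lower bounds, put $\eta=c_0(\log n)^{-\alpha/(1-2\alpha)}$, with $c_0$ to be chosen. Let $f_0$ equal $0$ on $[0,1/3]$, equal $-\eta$ on $[2/3,1]$, and be linear in between. For large $n$, $f_0\in H(1/2,1)\cap H(\alpha,K/2)$. Run the algorithm on $f_0$, so that $M_k=0$ at every stage.

We first show that $G_k\ge n^{-4}$ for all $k<n$, once $n$ is large. Some cell $J$ with left endpoint in $[0,1/3)$ has length at least $1/(3n)$. It has $a_J=0$, $b_J\ge-1$ and $P(X_J>m)\le1/2$, which forces $m\ge c/n$. Since $Q(m)\ge1/2$, some cell $J'$ has $q_{J'}(m)\ge1/(2n)$. For this cell $m/s_{J'}\le z_{J'}(m)\le\sqrt{2\log(2n)}$. Lemma 2 then gives

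$$G_k\ge cn^{-3}(\log n)^{-5/2}\ge n^{-4}.$$

If $k<n$ and $I_k\subset[2/3,1]$, Lemma 1(b) now gives $n^{-4}/2\le\exp(-\eta^2/(2s_k^2))$. Hence $|I_k|\ge\eta^2/(10\log n)$.

Consider a cell $J$ of stage $n$ that contains $5/6$. If $J$ is free, then $|J|\ge1/6$. Otherwise $|J|\ge c|I|$ by Lemma 3(a), where $I$ is the parent of $J$. Either $I\subset[2/3,1]$ or $|I|\ge1/6$. In every case $J$ contains an interval of length $w=c\eta^2/\log n$, with $c$ independent of $c_0$.

Add to $f_0$ a symmetric tent of height $2\eta$ supported on this interval, and call the result $f$. The tent has Hölder constant $2\eta(2/w)^\alpha=Cc_0^{1-2\alpha}$, which is at most $K/2$ if $c_0$ is small. Thus $f\in H(\alpha,K)$ and $f^*\ge\eta$.

The first $n$ observations of $f$ and $f_0$ coincide. So for $f$ we have $f^*-M_n\ge\eta$, and the posterior is the same as for $f_0$. Theorem 6 applied to $f_0$ gives $(EX^2)^{1/2}\le C\sqrt{\log n/n}$. For $f$, therefore, $\rho_n\ge\eta-C\sqrt{\log n/n}\ge\eta/2$ when $n$ is large. ■

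The uniform grid of $n$ points has $Q(M+x)\le ne^{-2nx^2}$, and hence $\rho\le Kn^{-\alpha}+C\sqrt{\log n/n}$ on $H(\alpha,K)$. So Corollary 8 is false for every $\alpha<1/2$.

Calvin (1993) closes by asking whether some prior makes the myopic algorithm inconsistent. For functions in the support of the prior, a variation on his Example 1, which he derived from Diaconis and Freedman (1983), answers this.

**EXAMPLE 2.** For $j\ge2$, let $h_j$ be the symmetric tent of height $1$ on $[2^{-j},2^{1-j}]$. Give prior mass $2^{-j}$ to each of $h_j$ and $h_j/j$. The zero function is the uniform limit of $h_j/j$, so it lies in the support of the prior. Finitely many observations of the zero function eliminate finitely many pairs $\{h_j,h_j/j\}$, and never one member of a pair without the other. The posterior probability that the maximum equals $1$ therefore stays at $1/2$. Every algorithm, including the myopic algorithm for this prior, is inconsistent at the zero function. ■

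## 5. Conclusions

Under the Brownian motion prior, the performance of the myopic algorithm changes at Hölder exponent $1/2$. Above it, the posterior of the maximum concentrates on each function as fast as any design allows, up to a constant factor in the number of observations. Looking further ahead can then improve only the constant. Below it, the algorithm remains consistent but is far slower than a uniform grid in the worst case.

These optimality statements concern the distance $\rho$. We do not claim that the posterior variance or the error $f^*-M_n$, taken separately, is as small as possible. At exponent exactly $1/2$, Theorem 6 applies and is sharp in the worst case, but we do not know whether Corollary 8 holds. Brownian paths lie just outside $H(1/2,K)$, so they are covered by Theorem 9 but not by the exact rates.
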